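# Exact phase retrieval from a random starting point via a sequence of convex relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Optimization-based Phase Retrieval (COPR) repeatedly minimizes the nuclear norm of a matrix that is affine in the unknown vector. Its published convergence guarantee is local and requires a unitary propagation matrix. We prove a global guarantee for $n$ unknowns and $n\,\mathrm{polylog}\,n$ complex Gaussian measurements. From a random starting point, and with the same data in every iteration, COPR reaches the signal *exactly* after
$$\frac{\log n}{2\log(1+\sqrt2)}+O_{\mathbb P}(1)$$
convex programs. Exact recovery in $O(\log n)$ iterations persists when a small constant fraction of the measurements is corrupted, and the recovery is stable under dense noise. The main tool is a Kac–Rice inequality for the whole history of a sequence of nonsmooth convex programs. It describes the iterates with errors that are polynomial in the number of iterations.

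## 1 Introduction

Phase retrieval asks for a complex vector when only the intensities of its linear measurements are available:
$$\text{find } a\in\mathbb C^n\quad\text{such that}\quad y=|Ua|^2. \tag{1}$$
Here $U\in\mathbb C^{m\times n}$ is the propagation matrix.

A first class of convex methods lifts (1) to a semidefinite program [2]. No starting point is needed, but the number of unknowns is squared. A second class works in the original dimension. It includes PhaseMax [3, 4] and its iterated form PhaseLamp [5], whose guarantees at near-linear sample size need an anchor that is already well correlated with the signal.

Doelman, Nguyen and Verhaegen [1] proposed COPR, a sequence of nuclear norm relaxations in the original unknowns. They proved local convergence for unitary $U$ and left general matrices open. A unitary matrix does not determine the signal from its intensities. It therefore remained to be decided whether COPR recovers a signal, and whether it needs a good initial guess to do so.

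Random initialization is understood for some explicit iterations. For real Gaussian measurements, gradient descent on a smooth loss succeeds when $m\gtrsim n\log^{13}m$ [6]. Approximate message passing reaches any fixed accuracy from noise-free data with $m=O(n)$ [7]. Stochastic gradient descent succeeds with a fresh measurement in each step [8].

COPR instead has as fixed points the stationary points of the nonsmooth misfit $\|y-|Ua|^2\|_1$. Recovery guarantees for this misfit use a spectral initialization [9, 10]. From an arbitrary start, the subgradient method is known to converge to some stationary point [11]. Moreover, the misfit has sharp spurious local minima with probability bounded away from zero as $m\to\infty$ [12]. Arguments based on a benign landscape are therefore unavailable, and the trajectory itself has to be followed.

In this paper we follow that trajectory from correlation $n^{-1/2}$ to exact termination, and we determine its length up to an additive constant (Theorem 5.3). To our knowledge, this is the first proof that a lifting-free sequence of convex relaxations solves (1) from an uninformative start at near-linear sample size. The theorem also covers a proximal point method for the $\ell_1$ misfit.

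The proof must control about $\log n$ dependent, nonsmooth programs to a precision finer than $n^{-1/2}$. The state evolution of Celentano, Cheng, Pananjady and Verchand [13] assumes smooth, strongly convex updates and reaches $o(\log n/\log\log n)$ iterations. The closest work is that of Zhang and Li [14], who treat a fixed number of linear programs. They show that conditioning on the history tilts the Gaussian law by a product of determinants, and they bound its moments. A similar product appears in our proof. Kac–Rice bounds of precision $e^{o(n)}$ for a single optimization problem appear in [15]. Our Proposition 4.1 covers a growing number of programs, and its constants involve no smoothness or curvature of the losses.

Section 2 formulates the estimation problem and Section 3 describes the algorithm. Section 4 contains the Kac–Rice inequality. Convergence is analysed in Section 5, and Section 6 gives concluding remarks. Proofs are in the appendices.

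## 2 Signal estimation from intensity measurements

### 2.1 Problem formulation

Let $x_\star\in\mathbb C^n$ be a unit vector and let $\mathcal X_\star=\{e^{i\vartheta}x_\star:\vartheta\in\mathbb R\}$. The matrix $U$ has rows $u_i^H$ and is *standard*, meaning that its entries are independent $\mathcal{CN}(0,1)$ variables. Put $\xi=Ux_\star$.

The pairs $(u_i,y_i)$ are i.i.d. with $y_i\ge0$. The conditional law of $y_i$ given $u_i$ depends only on $|\xi_i|$. This model includes additive noise as well as dead, hot and saturated pixels. We measure the noise by
$$\nu=\mathbb E\min\{1,|y_1-|\xi_1|^2|\},\qquad \sigma=\min_{|I|\le c_1m}\frac1m\sum_{i\notin I}|y_i-|\xi_i|^2|,$$
where $c_1>0$ is an absolute constant fixed in Appendix C. Thus $\sigma=0$ if at most $c_1m$ measurements are wrong, whatever their values.

### 2.2 Normalization and notation

COPR is not scale invariant, and in [1] the intensities are scaled to lie in $[0,1]$. Accordingly, the algorithm receives $\kappa y$, where
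$$\kappa\max_i y_i\le1. \tag{2}$$
Its target is $\sqrt\kappa\,x_\star$, and we write its iterates as $\sqrt\kappa\,x_k$.

The symbol $\langle\cdot\rangle$ denotes the average over the $m$ rows. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The COPR algorithm

After a permutation, the matrix whose nuclear norm is minimized in [1] consists of $m$ diagonal blocks. Let $z$ and $w$ be the entries of the new and the previous field in one row, and let $y$ be the intensity in that row. Put
$$s=|z-w|,\qquad r=y-2\operatorname{Re}(\bar wz)+|w|^2=y-|z|^2+s^2 .$$
Up to an affine rescaling, the block contributes
$$\phi_\kappa(z,w,y)=\frac1\kappa\left(\left\|\begin{pmatrix}\kappa r&\sqrt\kappa\,(\bar z-\bar w)\\ \sqrt\kappa\,(z-w)&1\end{pmatrix}\right\|_*-1\right),$$
which is convex in $z$. We also allow the limit $\phi_0=|y-|z|^2|+s^2$.

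> **Algorithm 1 (COPR [1]).** Given $x_0$, choose $x_{k+1}\in T(x_k)$ for $k\ge0$, where
> $$T(a)=\arg\min_xF(x,a),\qquad F(x,a)=\langle\phi_\kappa(Ux,Ua,y)\rangle .$$

For $\kappa=0$ this is the proximal point method for $L(x)=\langle|y-|Ux|^2|\rangle$ in the metric $U^HU/m$.

We normalize subgradients so that $g\in\partial\phi(z)$ means $\phi(z')\ge\phi(z)+2\operatorname{Re}(\bar g(z'-z))$ for all $z'$.

**Lemma 1.** *Let $0\le\kappa\le1$, $y\ge0$ and $N=\sqrt{(1-\kappa r)^2+4\kappa s^2}$.*

*(a) Off the circle $|z|^2=y$, the gradient of $\phi_\kappa$ in $z$ is*
$$g(z,w,y)=\begin{cases}-w,&|z|^2\le y,\\ (2z-(1+\kappa r)w)/N,&|z|^2>y.\end{cases}$$
*It jumps by $2z/N$ across the circle. Every subgradient has modulus at most $2|z|+|w|$.*

*(b) We have $0\le\phi_\kappa-r\le C(|z|+|w|)^2$ and*
$$g=-w+\mathbf 1\{|z|^2>y\}\,(2z+\kappa h).$$
*On $|z|^2>y$, the quantities $h$, $\nabla_{z,w}h$ and $\partial_\kappa\phi_\kappa$ are bounded by $C(1+|z|+|w|)^C$. Elsewhere $\phi_\kappa=r$.*

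*(c) If $\kappa y\le1$, the gradient of $z\mapsto\phi_\kappa-|y-|z|^2|$ has modulus at most $9|z-w|$ off the circle.*

*Proof.* See Appendix A. ∎

## 4 A Gaussian description of a sequence of convex programs

In this section $C\le n\le m$, $1\le k\le n/4$ and $0<\varepsilon\le m^{-C}$. Put $d=n-2$ and $\tau=d/m$. Write $U=[U_0,V]$, where $U_0\in\mathbb C^{m\times2}$ is fixed and $V\in\mathbb C^{m\times d}$ is standard.

Fix numbers $Z_{i0}$ and real functions $f_{ij}(z,w)$ that are convex in $z$. Assume that, on bounded sets, $f_{ij}(\cdot,w)-f_{ij}(\cdot,w')$ is Lipschitz with constant $O(|w-w'|)$. The size of this constant plays no role.

Let $E\in\mathbb C^{m\times k}$ and $E'\in\mathbb C^{n\times k}$ be standard, with $V,E,E'$ independent. A *history* consists of matrices $A\in\mathbb C^{2\times k}$, $X\in\mathbb C^{d\times k}$ and $Z,G\in\mathbb C^{m\times k}$ such that
$$Z=U_0A+VX+\varepsilon E,\qquad U^HG=\varepsilon E',\qquad G_{ij}\in\partial f_{ij}(Z_{ij},Z_{i,j-1}). \tag{3}$$
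These are the slightly perturbed optimality conditions of $k$ successive convex programs. A history is *regular* if $U_0,A,X,Z,G,E,E'$ have norm at most $m$, and the smallest singular values of $X$ and $G$ are at least $\varepsilon^{1/10}$.

The *label* $\theta=(A_\theta,R,S)$ of a regular history is obtained by rounding three matrices entrywise to $\varepsilon(\mathbb Z+i\mathbb Z)$. They are $A$ and the upper triangular Cholesky factors of $X^HX$ and $G^HG/m$. There are at most $\varepsilon^{-Ck^2}$ labels. Define
$$\Lambda=\sqrt\tau\,S^{-1}R,\qquad \Omega=Z+G\Lambda,\qquad \Gamma=(\Omega-U_0A_\theta)R^{-1}. \tag{4}$$

The matrix $\Lambda$ is upper triangular with positive diagonal. Hence $Z_{ij}$ is the minimizer of
$$z\mapsto\Big|z-\Omega_{ij}+\sum_{l<j}G_{il}\Lambda_{lj}\Big|^2+\Lambda_{jj}f_{ij}(z,Z_{i,j-1}). \tag{5}$$
For a fixed label, (4) and (5) express each row of $(Z,G)$ as a locally Lipschitz function of the same row of $\Omega$.

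**Proposition 4.1.** *For every label $\theta$ and every Borel set $\mathcal B\subset\mathbb C^{m\times k}$,*
$$\mathbb P(\text{some regular history has label }\theta\text{ and }\Gamma\in\mathcal B)\le\varepsilon^{-Ck^2}\,\mathbb P(\Gamma^\circ\in\mathcal B),$$
*where $\Gamma^\circ$ is standard.*

*Proof.* See Appendix B. ∎

Thus $\Gamma$ inherits every sufficiently likely property of a standard matrix. The term $G\Lambda$ is the analogue of the Onsager correction in message passing and M-estimation [16]. As in [7, 17], the coefficients of the Gaussian description are allowed to be random. We never compare them with a deterministic trajectory, which is why errors are not amplified from one iteration to the next.

## 5 Convergence analysis of Algorithm 1

Put
$$\alpha_k=x_\star^Hx_k,\qquad t_k=\|x_k\|^2-|\alpha_k|^2,\qquad \mathcal A=\{x:r_0\le\|x\|\le3\},$$
where $r_0\le1/4$ is an absolute constant fixed in Appendix C.

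The analysis has two stages. Once $|\alpha_k|$ exceeds a constant, uniform estimates suffice, and they need only $m=O(n)$ measurements.

**Proposition 5.1.** *For every $\delta_0\in(0,r_0/2]$ there are $c',\delta_1,K_0>0$ with the following property. Suppose that $n/m\le c'$ and $\nu\le c'$. With probability at least $1-Ce^{-c'^2m}$, the following hold for all $\kappa\le c'$ satisfying (2), all $a\in\mathcal A$ and all $x\in T(a)$.*

*(a) We have $x\in\mathcal A$. If $|x_\star^Ha|\le\delta_1$, then $|x_\star^Hx|\le\delta_0$.*

*(b) If $|x_\star^Ha|\ge\delta_0$, every COPR sequence from $a$ satisfies $\operatorname{dist}(x_k,\mathcal X_\star)\le20\sigma$ for all $k\ge K_0$.*

*(c) If $|x_\star^Hx|\le\delta_0$ and $\|x'-x\|\le1/m$, then $F(x',a)-F(x,a)\ge c\|x'-x\|^2$.*

*Proof.* See Appendix C. ∎

Uniform estimates have errors of order at least $\sqrt{n/m}$, which hide a correlation of order $n^{-1/2}$. The next result has a *relative* error in $\alpha_k$. Define
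$$h_\perp(t)=\frac{2t(2+t)}{(1+t)^2},\qquad h_\parallel(t)=\frac{2t^2(3+t)}{(1+t)^3}.$$
We use the following assumptions, with a sufficiently large absolute constant $C_0$ and a sufficiently small absolute constant $c_0$.

* **(H1)** $n\ge C_0$, $m\ge n(\log m)^{C_0}$ and $\nu\le c_0$. The start is $x_0=s_0v$, where $v$ is a fixed unit vector with $\mu:=|x_\star^Hv|\ge1/(\sqrt n\log n)$. The scalars $\kappa$ and $s_0$ are arbitrary measurable functions of $(U,y)$.
* **(H2)** $0\le\kappa\le c_0$, condition (2) holds, and $1/2\le s_0\le2$.

**Proposition 5.2.** *There is an absolute constant $\delta_0>0$ such that, under (H1), the following holds with probability at least $1-m^{-11}$. If (H2) holds, $1\le k\le\log^2n$ and $|\alpha_0|,\dots,|\alpha_k|\le\delta_0$, then*
$$|h_\perp(t_k)\sqrt{t_k}-\sqrt{t_{k-1}}|\le C\eta_k, \tag{6}$$
$$|h_\parallel(t_k)\alpha_k-\alpha_{k-1}|\le C\eta_k\max_{j\le k}|\alpha_j|, \tag{7}$$
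*where $\eta_k=\kappa+\sqrt\nu+|\alpha_k|+\log^{-2}n$.*

*Proof.* See Appendix D. ∎

The two stages combine to give the main result.

**Theorem 5.3.** *Assume (H1). With probability at least $1-m^{-10}$, whenever (H2) holds, every sequence generated by Algorithm 1 has the following properties.*

*(i) $\operatorname{dist}(x_k,\mathcal X_\star)\le20\sigma$ for all $k\ge C\log(2/\mu)$.*

*(ii) In the noise-free model, let $k_\star$ be the first index with $x_k\in\mathcal X_\star$. Then*
$$\left|k_\star-\frac{\log(1/\mu)}{\log(1+\sqrt2)}\right|\le C.$$

*Proof.* See Appendix E. ∎

Suppose that $v$ is uniform on the sphere and independent of the data. Then the condition on $\mu$ holds with probability at least $1-\log^{-2}n$, and $\log(\sqrt n\,\mu)=O_{\mathbb P}(1)$. This gives the iteration count in the abstract.

If $\mathbb P(y_1\ne|\xi_1|^2)\le c_0$, then $\sigma=0$ with probability at least $1-e^{-cm}$. In that case (i) gives exact recovery in spite of the outliers.

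The scale $s_0^2=\operatorname{median}(y)/\log2$ is admissible with high probability. For noise-free data, so is $\kappa=1/\max_iy_i$. Neither choice requires knowledge of the signal.

## 6 Concluding remarks

For Gaussian measurements, COPR needs neither an informative anchor nor fresh data. After a short transient, each convex program multiplies the correlation with the signal by about $1+\sqrt2$. Once the correlation is of constant size, a bounded number of further programs returns the signal exactly.

The result has three limitations. The convex programs are solved exactly. The corruption of a measurement may depend on its clean intensity, but not otherwise on $U$. The exponent $C_0$ is large and has not been optimized. We do not know whether a random start succeeds with $m=O(n)$, or for the Fourier matrices of phase-diversity wavefront sensing.

## A Proof of Lemma 1

The block has trace $1+\kappa r$, determinant $\kappa(y-|z|^2)$ and eigenvalue gap $N$. If $|z|^2\le y$, it is positive semidefinite and $\phi_\kappa=r$. Otherwise it is indefinite and
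$$\phi_\kappa=\frac{N-1}{\kappa}=\frac{4s^2-2r+\kappa r^2}{N+1}.$$
In the second case $|r|\le(|z|+|w|)^2$ and
$$1\le\max\{|1-\kappa r|,|1+\kappa r|\}\le N\le1+\kappa|r|+2\kappa s^2 .$$
Hence $\phi_\kappa$ is smooth there in $(\kappa,z,w)$, with polynomially bounded derivatives. Differentiation gives (a) and (b), since $N=1+\kappa r$ on the circle.

In (c), the gradient is $z-w$ inside the circle and $g-z$ outside. The case $\kappa=0$ is immediate, and by scaling we may otherwise take $\kappa=1$. If $s\ge|z|/2$, then $|g-z|\le3|z|+|w|\le9s$.

If $s<|z|/2$, then $y\le1$ gives $N\ge1-r\ge\frac34|z|^2$. Consequently $0\le N-(1-r)\le4s^2/N$, and
$$|g-z|=\frac{|(1-r-N)z+(1+r)(z-w)|}{N}\le\frac{4s^2|z|}{N^2}+s\le4s .\qquad∎$$

## B Proof of Proposition 4.1

Fix $\theta$ and put $\widetilde S=\sqrt m\,S$. In this appendix, $\lesssim$ hides a factor $\varepsilon^{-Ck^2}$.

Regard $(Z,G)$ as a function of $\Omega$ through (5), and put $Y=Z-U_0A$. By (3), a regular history satisfies
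$$\|G^HY\|\le2\varepsilon m^2. \tag{8}$$
Let $\mathcal D$ be the set of $(\Omega,A,X)$ that satisfy (8) and the regularity bounds on $A,X,Z,G$, have label $\theta$, and have $\Gamma\in\mathcal B$. This set does not depend on $V,E,E'$.

The map
$$\Psi(\Omega,A,X)=(Y-VX,\ U^HG)$$
is locally Lipschitz between spaces of equal dimension. The event to be bounded implies $\varepsilon(E,E')\in\Psi(\mathcal D)$. Apply the area formula for fixed $V$ and then average over $V$. The probability is at most
$$\int_{\mathcal D}p_{\mathcal O}(Y,0)\ \mathbb E\big[|\det D\Psi|\ \big|\ \mathcal O=(Y,0)\big]\,d\Omega\,dA\,dX, \tag{9}$$
where $p_{\mathcal O}$ is the density of the Gaussian vector $\mathcal O=(VX+\varepsilon E,\ U^HG-\varepsilon E')$.

**The density.** The rows of $VX+\varepsilon E$ are independent with covariance $\Sigma=X^HX+\varepsilon^2I$. Rounding and regularity give
$$R^{-H}\Sigma R^{-1}=I+O(m^C\varepsilon^{4/5}),\qquad \widetilde S^{-H}G^HG\widetilde S^{-1}=I+O(m^C\varepsilon^{4/5}). \tag{10}$$
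Also $\|YR^{-1}\|_F^2\le m^C\varepsilon^{-1/5}$. Up to the rounding of $A$, we have $\Gamma=YR^{-1}+\sqrt d\,G\widetilde S^{-1}$. By (8) the cross term in $\|\Gamma\|_F^2$ is $O(1)$, so
$$\operatorname{tr}(Y\Sigma^{-1}Y^H)=\|\Gamma\|_F^2-dk+O(1).$$

Let $\Pi_X^\perp$ and $\Pi_G^\perp$ project onto the orthogonal complements of the column spaces. The second component of $\mathcal O$ contains the summand
$$\begin{pmatrix}0\\ \Pi_X^\perp V^HG\end{pmatrix}-\varepsilon E',$$
which is independent of the first component and of the remaining summand. Its density is at most $\pi^{-nk}\det(G^HG)^{-(d-k)}\varepsilon^{-2k(k+2)}$. Therefore
$$p_{\mathcal O}(Y,0)\lesssim\pi^{-(m+d)k}(\det R)^{-2m}(\det\widetilde S)^{-2d}\,e^{dk-\|\Gamma\|_F^2}. \tag{11}$$

**The determinant.** Order the variables by iteration. Then $D\Psi$ is block triangular, with diagonal blocks
$$\begin{pmatrix}P_j&-\mathsf U\\ \Lambda_{jj}^{-1}\mathsf U^T(I-P_j)&0\end{pmatrix}.$$
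Here $\mathsf U$ is the real $2m\times2n$ form of $U$, and $P_j$ is the derivative of the proximal map (5). The matrix $P_j$ does not depend on $V$. It consists of symmetric $2\times2$ blocks, with eigenvalues $p_1,\dots,p_{2m}\in[0,1]$.

Diagonalizing $P_j$ amounts to multiplying the rows of $U$ by fixed phases. After doing so, the Cauchy–Binet formula shows that the block has determinant
$$\Lambda_{jj}^{-2n}\sum_{|I|=2n}\ \prod_{i\in I}(1-p_i)\prod_{i\notin I}p_i\ \det(\mathsf U_I)^2. \tag{12}$$
For singular $P_j$ this follows by continuity. The weights in (12) sum to at most one.

The matrix $\Pi_G^\perp V\Pi_X^\perp$ is independent of $\mathcal O$. Under the conditional law, we can therefore couple $U$ with a standard matrix $W$ so that $\mathsf U-\mathsf W$ has rank at most $r=4k+4$.

The conditional covariance of $V$ is at most the identity. Its conditional mean has norm at most $m^C/\varepsilon$, because $\operatorname{Cov}\mathcal O\succeq\varepsilon^2I$. Hence $\|U\|$ has conditional $L^{4kr}$ norm at most $\varepsilon^{-2}$. Interlacing of singular values gives
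$$\det(\mathsf U_I)^2\le\|U\|^{2r}\sum_{J\subset I,\ |J|=2n-r}\det(\mathsf W_J\mathsf W_J^T).$$

Suppose that $J$ contains both real rows of exactly $p$ complex rows. Apply Gram–Schmidt, taking these pairs first. This writes $\det(\mathsf W_J\mathsf W_J^T)$ as a product of independent factors. The pairs contribute squares of Gamma variables of shapes $n,n-1,\dots,n-p+1$. The single rows contribute Gamma variables of shapes $n-p,\ n-p-\frac12,\dots$.

A Gamma variable of shape $s$ has $L^q$ norm at most $s+q$ for integer $q$. Thus
$$\|\det(\mathsf W_J\mathsf W_J^T)\|_{L^{2k}}\le((n+4k+1)!)^2\le m^{Ck}(d/e)^{2d}.$$
It follows that $\|\det(\mathsf U_I)^2\|_{L^k}\le\varepsilon^{-Ck}(d/e)^{2d}$.

Apply Minkowski's inequality to (12) and Hölder's inequality to the product over $j$. Since $\Lambda_{jj}=\sqrt d\,R_{jj}/\widetilde S_{jj}\ge\varepsilon$, we obtain
$$\mathbb E\big[|\det D\Psi|\ \big|\ \mathcal O=(Y,0)\big]\lesssim d^{dk}e^{-2dk}\big(\det\widetilde S/\det R\big)^{2d}. \tag{13}$$

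**The volume.** The admissible $A$ occupy volume at most one. By (10), the columns of $XR^{-1}$ have norm at most $1+1/d$. Hence the admissible $X$ occupy volume
$$\lesssim(\pi e/d)^{dk}(\det R)^{2d}. \tag{14}$$

In the product of (11), (13) and (14), all factors whose exponent contains $d$ cancel. What remains is $\pi^{-mk}(\det R)^{-2m}e^{-\|\Gamma\|_F^2}$. Since $d\Omega=(\det R)^{2m}d\Gamma$, the integral (9) is $\lesssim\mathbb P(\Gamma^\circ\in\mathcal B)$. ∎

## C Proof of Proposition 5.1

We use three standard consequences of Gaussian concentration, Bernstein's inequality and covering arguments [2, 18]. For every $\delta>0$ there is $c(\delta)>0$ such that, if $n\le c(\delta)m$, the following hold with probability at least $1-Ce^{-c(\delta)m}$.

* **(G1)** $\|U^HU/m-I\|\le\delta$, and $|\langle|u^HYu|\rangle-\mathbb E|u^HYu||\le\delta\|Y\|$ for all Hermitian $Y$ of rank at most two.
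* **(G2)** Every submatrix with at most $c(\delta)m$ rows has squared norm at most $\delta m$.
* **(G3)** For every unit vector $x$, at most $\delta m$ entries of $Ux$ have modulus below $c(\delta)$.

We use these for finitely many values of $\delta$, and we set $c_1=c(1/100)$. By Hoeffding's inequality we may also assume $\langle\min\{1,|y-|\xi|^2|\}\rangle\le2c'\le c_1$. This implies $\sigma\le2c'$.

**The population iteration.** Let
$$\Phi(x)=\mathbb E(|u^Hx|^2-|u^Hx_\star|^2)_+,\qquad \overline T(a)=\arg\min_x\{\Phi(x)-\operatorname{Re}(a^Hx)\}.$$
As in [10], we compute $\Phi$ from the eigenvalues of $xx^H-x_\star x_\star^H$. Put $p=\|x\|^2$, $q=|x_\star^Hx|^2$ and $D=\sqrt{(1+p)^2-4q}$. The eigenvalues are $(p-1\pm D)/2$. Off $\mathcal X_\star$ this gives
$$\Phi=\frac{(D+p-1)^2}{4D},\qquad \Phi_q=-\frac{2(p-q)}{D^3}.$$

The convex function $\Phi$ can be affine on a segment only if its integrand is almost surely affine there, and hence zero. Such a segment lies in $\{\alpha x_\star:|\alpha|\le1\}$, and $\nabla\Phi=0$ at its midpoint. So $\overline T$ is single-valued and continuous for $a\ne0$. By symmetry it preserves $x_\star^\perp$.

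Let $x=\overline T(a)\notin\mathcal X_\star$ and $z=u^Hx$. Stationarity reads $a=2\mathbb E[uz\mathbf 1\{|z|>|\xi|\}]$. It gives $\|a\|\|x\|\ge2(\|x\|^2-1)$, and $\|a\|=o(\|x\|)$ as $x\to0$. For small $r_0$, the map $\overline T$ therefore sends $\mathcal A$ into $\{2r_0\le\|x\|\le2\}$.

Write $\perp$ for the component orthogonal to $x_\star$. Stationarity also reads
$$x_\star^Ha=2(\Phi_p+\Phi_q)\,x_\star^Hx,\qquad a^\perp=2\Phi_p\,x^\perp. \tag{15}$$
If $x_\star^Ha\ne0$, minimality aligns the phases of $x_\star^Ha$ and $x_\star^Hx$. Then $\Phi_p\ge\Phi_p+\Phi_q>0$, so the ratio $\|x^\perp\|/|x_\star^Hx|$ does not increase along the orbit.

The point $\overline T(a)$ also minimizes $\overline L(x)+\|x-a\|^2$, where $\overline L(x)=\mathbb E||u^Hx|^2-|\xi|^2|$. Thus $\overline T$ fixes $\mathcal X_\star$ pointwise, and the squared steps of an orbit are summable. Every limit point of an orbit with $x_\star^Ha\neq0$ is therefore a fixed point with $q>0$.

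No such fixed point lies off $\mathcal X_\star$. If $x^\perp\ne0$, then (15) would force $\Phi_q=0$, which is false. If $x^\perp=0$, then $\Phi=(p-1)_+$ along $\mathbb Cx_\star$, so $2(\Phi_p+\Phi_q)\in\{0,2\}$. Hence the orbit approaches $\mathcal X_\star$.

**Uniform approximation.** By Lemma 1(b), the difference between $\phi_\kappa-r$ and $2(|z|^2-|\xi|^2)_+$ is at most $C(|z|+|w|)^2$. If $|z|,|w|\le M$, it is at most $C_M(\kappa+\min\{1,|y-|\xi|^2|\})$. For $\|x\|,\|a\|\le4$, at most $Cm/M^2$ rows violate $|z|,|w|\le M$, and (G2) controls their contribution. Together with (G1), this makes
$$F(x,a)-\langle y\rangle-\|a\|^2-2\big(\Phi(x)-\operatorname{Re}(a^Hx)\big)$$
uniformly as small as we wish when $c'$ is small.

By convexity and compactness, $T(a)$ is then as close as we wish to $\overline T(a)$, uniformly on $\mathcal A$. All compactness arguments here are independent of $n$, because the population functions depend only on the Gram matrix of $x,a,x_\star$. This proves (a).

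**Termination.** Let $x\in T(a)$, let $\hat x$ be a nearest point of $\mathcal X_\star$, and put $d_x=\|x-\hat x\|$. The matrix $Y=xx^H-x_\star x_\star^H$ satisfies $\mathbb E|u^HYu|\ge\|Y\|/2$ and $\|Y\|\ge d_x/2$. Split the rows as in the definition of $\sigma$. Then (G1) and (G2) give the usual sharpness bound [9]:
$$L(x)-L(\hat x)\ge d_x/5-2\sigma.$$
On the other hand, $F(x,a)\le F(\hat x,a)$ and Lemma 1(c) give
$$L(x)-L(\hat x)\le C(\|x-a\|+d_x)\,d_x .$$

There is an absolute $\delta_2>0$ such that $\operatorname{dist}(a,\mathcal X_\star)\le\delta_2$ implies $C(\|x-a\|+d_x)\le1/10$. This follows from the continuity of $\overline T$ and the uniform approximation. For such $a$ we obtain $d_x\le20\sigma\le40c'\le\delta_2$, so the bound repeats at every later step.

By compactness there is $K_0$ such that every population orbit from $\mathcal A\cap\{|x_\star^Ha|\ge\delta_0\}$ comes within $\delta_2/2$ of $\mathcal X_\star$ before step $K_0$. For small $c'$, every COPR sequence follows its population orbit to within $\delta_2/2$ during these steps. This proves (b).

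**Growth.** In the situation of (c) we have $\Phi(x)\ge c$, and hence $\langle(|z|^2-y)_+\rangle\ge c$ for $z=Ux$. Put $w=Ua$. By (G2), at least $cm$ rows satisfy $|z|,|w|\le C$ and $|z|^2\ge y+c$. On these rows, Lemma 1(b) makes $\phi_\kappa$ strongly convex on a disc of fixed radius about $z$. A change of $x$ by at most $1/m$ stays within these discs. Since $0\in\partial_xF(x,a)$, (G3) gives (c). ∎

## D Proof of Proposition 5.2

Put $\ell=\log m$. The notation $\widetilde O$ hides a factor $\ell^C$, with $C$ independent of $C_0$. For each of the finitely many exponents $e>0$ used below, $\widetilde O(\tau^e)$ is thus smaller than any required power of $1/\ell$.

We use the following fact twice. A complex Gaussian of variance $t$ and arbitrary mean lies within distance $u$ of a given circle with probability at most
$$Cu/\sqrt t. \tag{16}$$

We first compute the Gaussian moments that produce $h_\perp$ and $h_\parallel$.

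**Lemma 2.** *Let $\gamma$ be a standard row vector independent of $(\xi,y)$. Let $\omega=\alpha\xi+\gamma b$ and $\omega'=\alpha'\xi+\gamma b'$, where $|\alpha|,|\alpha'|\le1$ and $r_0/2\le\|b\|,\|b'\|\le4$. Put $t=\|b\|^2$ and $\eta=\kappa+\sqrt\nu+|\alpha|$. Then*
$$\mathbb E[\gamma^Hg(\omega,\omega',y)]=pb-qb',\qquad p=h_\perp(t)+O(\eta),\quad q=1+O(\kappa),$$
$$\mathbb E[\bar\xi\,g(\omega,\omega',y)]=h_\parallel(t)\alpha-\alpha'+O(\eta)(|\alpha|+|\alpha'|).$$

*Proof.* Use the three terms of $g$ in Lemma 1(b). The term $-\omega'$ contributes $-b'$ and $-\alpha'$.

For the term $2\omega\mathbf 1\{|\omega|^2>y\}$, expand the $\mathcal{CN}(\alpha\xi,t)$ density in its mean. With $\psi(y)=2(1+y/t)e^{-y/t}$, the two contributions are
$$(\mathbb E\psi(y)+O(|\alpha|))\,b\qquad\text{and}\qquad \alpha\,\mathbb E[|\xi|^2\psi(y)]+O(|\alpha|^2).$$
Since $\psi$ is bounded and Lipschitz, replacing $y$ by $|\xi|^2$ changes both expectations by $O(\sqrt\nu)$. As $|\xi|^2$ is exponential, they then equal $h_\perp(t)$ and $h_\parallel(t)$.

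For the term containing $\kappa h$, write $b'=\lambda b+b''$ with $b''\perp b$. Then
$$\omega'=\lambda\omega+\gamma b''+(\alpha'-\lambda\alpha)\xi.$$
By independence, the contribution to the first moment lies in the span of $b$ and $b''$. Both coefficients are $O(\kappa)$. For $b''$ this uses the Lipschitz bound on $h$ in its second argument.

In the second moment, first drop $(\alpha'-\lambda\alpha)\xi$, and then set the mean of $\omega$ to zero in its density. These changes cost $O(\kappa)(|\alpha|+|\alpha'|)$. What remains vanishes, because $\arg\xi$ is uniform and independent of $(|\xi|,y)$. ∎

**Step 1: a regular history close to the iterates.** By unitary invariance, take $x_\star=e_1$ and $v=(\mu,\sqrt{1-\mu^2},0,\dots,0)$. Write $U_0=[\xi,\gamma_0]$. Then $V$ is independent of $(U_0,y)$. Put
$$\varepsilon_1=e^{-\ell^4},\qquad\varepsilon=e^{-\ell^7}.$$
Round $\kappa$ and $s_0$ to multiples $\tilde\kappa$ and $\tilde s_0$ of $\varepsilon_1$. With new independent standard variables $\zeta_{ij},\zeta'_{ij}$, consider (3) for
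$$Z_{\cdot0}=\tilde s_0Uv,\qquad f_{ij}(z,w)=\phi_{\tilde\kappa}(z+\varepsilon_1\zeta_{ij},w,y_i)+2\varepsilon_1\operatorname{Re}(\overline{\zeta'_{ij}}\,z).$$
The $j$th columns of $A$ and $X$ together form a vector $\tilde x_j$, and we put $\tilde x_0=\tilde s_0v$. The vector $\tilde x_j$ minimizes
$$\widetilde F_j(x)=\frac1m\sum_if_{ij}\big((Ux)_i+\varepsilon E_{ij},Z_{i,j-1}\big)-\frac{2\varepsilon}{m}\operatorname{Re}(E_j'^Hx).$$

Work on the event of Proposition 5.1, and assume that all Gaussian entries have modulus at most $\ell^7$. Put $e_j=\|\tilde x_j-x_j\|$. On the ball of radius 4, Lemma 1 gives
$$|\widetilde F_j-F(\cdot,\tilde x_{j-1})|\le m^C\varepsilon_1.$$
It also shows that $F(\cdot,\tilde x_{j-1})-F(\cdot,x_{j-1})$ is $m^Ce_{j-1}$-Lipschitz there. By Proposition 5.1(c) and convexity, $\tilde x_j$ exists and
$$e_j\le m^C(e_{j-1}+\sqrt{\varepsilon_1}).$$
Since $k\le\ell^2$, we get $e_j\le\varepsilon_1^{1/3}$ for all $j\le k$.

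To obtain regularity, we select the history as follows. Let $\Pi$ project onto the range of $U$. In step $j$, replace $\zeta_j$ by $(I-\Pi)\zeta_j$ and $\zeta'_j$ by $\Pi\zeta'_j$. Take the least-norm minimizer $x'$ of this problem and its least-norm multiplier $g'$. Then
$$\tilde x_j=x'-\varepsilon_1U^+\zeta_j,\qquad G_{\cdot j}=g'+\varepsilon_1(I-\Pi)\zeta'_j$$
solve the original step.

Given $(U,y,E,E')$ and the past, the two added terms are Gaussian and independent of $(x',g')$. So each new column of $X$ or $G$ has distance at least $\varepsilon_1^2$ from the span of its predecessors, except with probability $Cm\varepsilon_1^2$. The smallest singular values are then at least $\varepsilon_1^{2k}m^{-k}\ge\varepsilon^{1/10}$. The norm bounds follow from (G1) and Lemma 1(a), so the history is regular.

**Step 2: Gaussian rows.** From now on, $\alpha_j,\beta_j$ denote the entries of the $j$th column of $A_\theta$, or the first two entries of $\tilde x_0$ when $j=0$. Let $R_j,S_j$ be the columns of $R,S$, and put $R_0=0$ and $b_j=(\beta_j,R_j)\in\mathbb C^{k+1}$. These $\alpha_j$ and $\|b_j\|^2$ differ from the original $\alpha_j$ and $t_j$ by at most $e^{-\ell^3}$. We call errors of this size negligible, and we write $\kappa$ for $\tilde\kappa$.

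Suppress the row index. Let $(\gamma_1,\dots,\gamma_k)$ be a row of $\Gamma$ and put $\gamma=(\gamma_0,\dots,\gamma_k)$. Write $\omega^j,z^j,g^j$ for the entries of $\Omega,Z,G$ in that row, with $\omega^0=z^0$. Then $\omega^j=\alpha_j\xi+\gamma b_j$. Define
$$\hat g^j=g(\omega^j,\omega^{j-1},y).$$

Below, $\mathbb E$ refers to a reference row with the label held fixed. In that row, $(\xi,y)$ has the model law and $\gamma,\zeta,\zeta'$ are independent and standard.

Fix a list of at most $m^2$ functions of a row, which may depend on the label. Suppose that each is bounded by $\widetilde O(1)$ times a quadratic in the Gaussian coordinates. Consider $m$ independent reference rows. By truncation and Hoeffding's inequality, except with probability $e^{-\ell^{12}}$, all Gaussian coordinates have modulus at most $\ell^7$ and every function in the list satisfies
$$\langle f\rangle=\mathbb Ef+\widetilde O(m^{-1/2}). \tag{17}$$

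Apply Proposition 4.1 conditionally on $(U_0,y,\zeta,\zeta')$ and average. Then sum over the labels, the values of $(\tilde\kappa,\tilde s_0)$ and the horizons $k$. The total factor is $e^{C\ell^{11}}$. Hence the same conclusions hold for the actual history, except with probability $e^{-\ell^{11}}$.

Our list consists of:

* $\bar\xi\hat g^j$, $\bar\gamma_l\hat g^j$ and $\overline{\hat g^l}\hat g^j$;
* the indicators of $\{||\omega^j|-\sqrt y|\le u\}$ for $u=1/m,2/m,\dots,1$;
* the indicator used in Step 4 and the function $\bar\xi f$ used in Step 6.

Finally, (3), (4) and (8) give, up to negligible errors,
$$\langle\bar\xi g^j\rangle=0,\qquad\langle\gamma^Hg^j\rangle=(0,\sqrt\tau S_j). \tag{18}$$

**Step 3: first estimates.** Put
$$\Delta=\frac1m+\max_j|z^j-\omega^j|,\qquad \rho=m^{-1/2}+\max_j\langle|g^j-\hat g^j|\rangle.$$
Call a row *bounded* if all its $\omega^j,\zeta_j,\zeta'_j$ have modulus at most $\ell^{10}$. Every actual row is bounded. On any bounded row, Lemma 1 gives
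$$|g^j-\hat g^j|\le\widetilde O(1)\big(\Delta+\mathbf 1\{||\omega^j|-\sqrt y|\le\Delta\}\big). \tag{19}$$
Indeed, the Lipschitz bound applies if $\Delta\le1$ and the indicator vanishes. The linear growth bound applies otherwise.

By (4) and (10), $\langle\Delta^2\rangle^{1/2}=\widetilde O(\sqrt\tau\|R\|+1/m)$. For any $u>0$, (16) and (17) bound the average of the indicator in (19) by
$$Cu+\langle\Delta^2\rangle/u^2+\widetilde O(m^{-1/2}).$$
Optimizing over $u$ yields
$$\rho+\max_j\langle|g^j-\hat g^j|^2\rangle=\widetilde O(\tau^{1/3}\|R\|^{2/3}+m^{-1/2}). \tag{20}$$

Lemma 2 and (18) now give
$$p_jb_j-q_jb_{j-1}=(0,\sqrt\tau S_j)+\widetilde O(\rho). \tag{21}$$
Since $\|S_j\|=O(1)$ and $\|R\|=\widetilde O(1)$, the right side is $\widetilde O(\tau^{1/3})$. Taking norms proves (6).

Taking norms also shows that $\pi_j=\prod_{l\le j}q_l/p_l$ satisfies $|\pi_j|=(1+o(1))\|b_j\|/\|b_0\|\asymp1$. Summing (21) gives
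$$\frac{b_j}{\pi_j}=b_0+\sqrt\tau\sum_{l\le j}\frac{(0,S_l)}{q_l\pi_{l-1}}+\widetilde O(\rho). \tag{22}$$
Thus $\|R\|=\widetilde O(\sqrt\tau+\rho)$. Together with (20), this implies
$$\|R\|=\widetilde O(\sqrt\tau),\qquad \rho+\max_j\langle|g^j-\hat g^j|^2\rangle=\widetilde O(\tau^{2/3}+m^{-1/2}). \tag{23}$$

By (17) and (18), $\mathbb E[\bar\xi\hat g^k]=\widetilde O(\rho)$. If $m\ge n^2$, this is $n^{-1/2}\widetilde O(\tau^{1/6})$, which is at most $|\alpha_0|\log^{-2}n$. Lemma 2 then proves (7). For the rest of the proof assume $m<n^2$, so that $m^{-1/2}\le2\tau$.

**Step 4: the gradients are well conditioned.** We first show that the iterates do not return to an earlier direction.

Consider the rows with $y\ge1$, $|\xi|\le2$ and $0.01\le|\gamma_0|\le0.02$. They form a fraction at least $c$ of all rows. On them, (22) and (23) give $|\omega^l|<1$ for all $l$. Hence $\hat g^l=-\omega^{l-1}$, and
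$$\frac{\hat g^l}{q_l\pi_{l-1}}=-\beta_0\gamma_0+O(\delta_0+\kappa)+o(1).$$
For small $\delta_0$ and $c_0$, every nonempty sum of these terms therefore has root mean square at least $c$. By (23), the same holds with $g^l$ in place of $\hat g^l$.

The columns of $S$ have the same Gram matrix as the $g^l$, up to negligible errors. Also $\beta_j=\pi_j\beta_0+\widetilde O(\rho)$. So (22) gives
$$\|R_j/\beta_j-R_l/\beta_l\|\ge c\sqrt\tau\qquad(j\ne l). \tag{24}$$

Next, let $\Sigma=\sum_l\lambda_l\hat g^l$, and choose $j$ with $|\lambda_j|$ maximal. In the reference row, regard $\Sigma$ as a function of $\gamma_0$. The term $\hat g^l$ jumps across a circle $\mathcal C_l$ of radius $\sqrt y/|\beta_l|$ and centre
$$o_l=-\big(\alpha_l\xi+(\gamma_1,\dots,\gamma_k)R_l\big)/\beta_l.$$

Fix an angle $\vartheta$ and let $P=o_j+e^{i\vartheta}\sqrt y/|\beta_j|$, a point of $\mathcal C_j$. Given $(\xi,y)$ and $l\neq j$, the variable $P-o_l$ is Gaussian with variance at least $c\tau$, by (24). Put $u=\sqrt\tau/\ell^3$. By (16), the following hold together with probability at least $c$:

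* $1\le y\le2$ and $|\xi|\le2$;
* $|(\gamma_1,\dots,\gamma_k)R_l|\le1$ for all $l$;
* $P$ has distance more than $u$ from every $\mathcal C_l$ with $l\ne j$.

On this event, only $\hat g^j$ jumps on the segment from $P-ue^{i\vartheta}$ to $P+ue^{i\vartheta}$. Lemma 1 gives, for $0<s<u$,
$$|\Sigma(P+se^{i\vartheta})-\Sigma(P-se^{i\vartheta})|\ge(c-Cku)|\lambda_j|.$$
The density of $\gamma_0$ is bounded below near $P$. Integrating in polar coordinates about $o_j$ yields
$$\mathbb E|\Sigma|^2\ge cu|\lambda_j|^2\ge c\sqrt\tau\,\ell^{-5}\|\lambda\|^2.$$

Passing to the empirical Gram matrix of the $\hat g^l$ costs $\widetilde O(\tau)$, by (17). Replacing $\hat g$ by $g$ changes the normalized singular values by $\widetilde O(\tau^{1/3})$, by (23). Therefore
$$\|S^{-1}\|=\widetilde O(\tau^{-1/4}). \tag{25}$$

**Step 5: sharper estimates.** Let $J$ be upper bidiagonal with $J_{jj}=p_j$ and $J_{j-1,j}=-q_j$. The entries of $J$ and $J^{-1}$ are $O(1)$, since $(J^{-1})_{lj}=\pi_j/(q_l\pi_{l-1})$ for $l\le j$. Equation (21) says that
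$$RJ=\sqrt\tau S+\widetilde O(\rho). \tag{26}$$
With (4) and (25), this gives $\|\Lambda\|=\widetilde O(\tau+\tau^{1/4}\rho)$. In particular $\|\Lambda\|\le\ell^{-2}$.

On a bounded row we have $\omega^j-z^j=\sum_lg^l\Lambda_{lj}$ and $|g^l|\le3(\ell^{10}+\Delta)+1$. Whenever $\|\Lambda\|\le\ell^{-2}$, it follows that
$$\Delta=\widetilde O(\|\Lambda\|+1/m)\quad\text{on every bounded row, actual or not.} \tag{27}$$
Then (16), (17) and (19) give $\rho=\widetilde O(\|\Lambda\|+\tau)$. Combining the two bounds yields
$$\|\Lambda\|+\rho=\widetilde O(\tau).$$

Now (25) and (26) imply $\|R^{-1}\|=\widetilde O(\tau^{-3/4})$. Since $|\beta_0|\ge c$, the triangular matrix $B=[b_0,\dots,b_k]$ satisfies
$$\|B^{-1}\|=\widetilde O(\tau^{-3/4}). \tag{28}$$

**Step 6: the signal coordinate.** Define $f=g^k-\hat g^k$ on bounded rows and $f=0$ on all others. For labels with $\|\Lambda\|\le\ell^{-2}$, (19) and (27) give $f=\widetilde O(1)$. So $\bar\xi f$ may be included in the list of Step 2 for those labels. From (17) and (18),
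$$\mathbb E[\bar\xi\hat g^k]=-\mathbb E[\bar\xi f]+\widetilde O(m^{-1/2}). \tag{29}$$

By (5), $f$ is a function of $\omega=(\omega^0,\dots,\omega^k)$ and $(y,\zeta,\zeta')$ alone. By (19) and (27), it satisfies everywhere
$$|f|\le\widetilde O(1)\big(\tau+\mathbf 1\{||\omega^k|-\sqrt y|\le\widetilde O(\tau)\}\big). \tag{30}$$

Put $\mathbf a=(\alpha_0,\dots,\alpha_k)B^{-1}$, so that $\omega=(\gamma+\xi\mathbf a)B$. For $0\le s\le1$ let
$$\Xi(s)=\mathbb E\big[\bar\xi\,f\big((\gamma+s\xi\mathbf a)B,y,\zeta,\zeta'\big)\big].$$
Then $\Xi(1)=\mathbb E[\bar\xi f]$. Also $\Xi(0)=0$, because $\arg\xi$ is uniform and independent of $(|\xi|,y)$. The analogous sign symmetry underlies the random-sign sequences of [6].

Differentiating the Gaussian density requires no smoothness of $f$. It gives
$$\Xi'(s)=\mathbb E\big[\bar\xi\,f\big((\gamma+s\xi\mathbf a)B,y,\zeta,\zeta'\big)\cdot2\operatorname{Re}(\xi\mathbf a\gamma^H)\big].$$
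Truncate the Gaussian coordinates at $\ell$ and apply (16) and (30). This shows that $|\Xi'(s)|\le\widetilde O(\tau)\|\mathbf a\|$. By (28),
$$|\mathbb E[\bar\xi f]|\le\widetilde O(\tau^{1/4})\max_{j\le k}|\alpha_j|.$$

The last term of (29) is $n^{-1/2}\widetilde O(\sqrt\tau)$, which is at most $|\alpha_0|\log^{-2}n$. Lemma 2 now gives (7). The excluded events have total probability below $m^{-11}$. ∎

## E Proof of Theorem 5.3

Choose $\delta_0\le r_0/2$ small, then $c_0$ small, and then $C_0$ large. Work on the events of Propositions 5.1 and 5.2. All iterates lie in $\mathcal A$.

If $|\alpha_0|>\delta_0$, both claims follow from Proposition 5.1(b). Otherwise let $k_1$ be the first index with $|\alpha_k|>\delta_0$. Consider $1\le k<k_1$ with $k\le\log^2n$.

Put $\varrho_k=|\alpha_k|/\sqrt{t_k}$. Suppose inductively that $\varrho_0\le\dots\le\varrho_{k-1}$. Then $\max_{j\le k}|\alpha_j|\le C|\alpha_{k-1}|+|\alpha_k|$. So (6) and (7) give
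$$\frac{\varrho_k}{\varrho_{k-1}}=(1+O(\eta_k))\frac{h_\perp(t_k)}{h_\parallel(t_k)}=(1+O(\eta_k))\Big(1+\frac{2}{t_k(t_k+3)}\Big). \tag{31}$$
Since $t_k\le9$ and $\eta_k$ is small, this ratio is at least $1+c$. This closes the induction and shows that $k_1\le C\log(2/\mu)<\log^2n$. Proposition 5.1(b), applied at $x_{k_1}$, proves (i).

In the noise-free model, $\nu=0$ and $\max_iy_i\ge\frac12\log m$ except with probability $e^{-\sqrt m}$. Then (2) gives $\kappa\le2/\log m$. Since $\varrho_k$ grows geometrically and $k_1=O(\log n)$,
$$\sum_{k<k_1}\eta_k=O(1).$$

The function $\chi(s)=s\,h_\perp(s^2)$ is increasing. It satisfies $\chi(1/2)=0.36$ and
$$\chi'(s)=2+\frac{6s^2-2}{(1+s^2)^3}\ge\frac32\qquad(s\ge1/2).$$
Its positive fixed point is $\sqrt{t_*}$, where $t_*=\sqrt2-1$. As $\sqrt{t_0}\ge0.49$, induction with (6) gives $t_k\ge1/4$ and
$$|\sqrt{t_k}-\sqrt{t_*}|\le\tfrac23|\sqrt{t_{k-1}}-\sqrt{t_*}|+C\eta_k .$$
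Hence $\sum_{k<k_1}|t_k-t_*|=O(1)$.

Since $t_*(t_*+3)=\sqrt2$, multiplying the relations (31) yields
$$\varrho_k\asymp\mu\,(1+\sqrt2)^k\qquad(k<k_1).$$
By Proposition 5.1(a), $\delta_1<|\alpha_{k_1-1}|\le\delta_0$. Therefore
$$k_1=\frac{\log(1/\mu)}{\log(1+\sqrt2)}+O(1).$$
Finally, Proposition 5.1(b) with $\sigma=0$ gives $k_1\le k_\star\le k_1+K_0$. This proves (ii). ∎
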